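\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,tabularx,amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\problemdef}[3]{
\begin{center}\fbox{\begin{minipage}{0.95\textwidth}
\noindent\underline{#1}\vspace{5pt}\\
\begin{tabularx}{\textwidth}{@{}lX@{}}
\textbf{Input:} & #2 \\
\textbf{Question:} & #3
\end{tabularx}
\end{minipage}}\end{center}}
\newcommand{\SVS}{\textsc{Sparse Vector Sum}}
\newcommand{\CUP}{\textsc{Constructive Bribery for Cup Tournaments}}

\title{ETH-Tight Bounds for Bribery in Challenge~the~Champ~Tournaments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a \emph{challenge the champ tournament}, the initial champ keeps the title only by beating every challenger. We study the problem of bribing challengers, within a budget, so that this happens with probability at least a threshold $t$. Chaudhary, Molter, and Zehavi [IJCAI 2024] proved that, with probabilities in binary, the problem is weakly NP-hard and W[1]-hard for the number $N$ of players. They also gave double-exponential algorithms for the number $v_\#$ of distinct bribe values and for the number $p_\#$ of distinct probability values.

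We show that both hardness results hold when $t=1/2$ and every probability is a fraction written in unary, with only the bribes and the budget in binary. Under the Exponential Time Hypothesis (ETH), such instances $I$ cannot be solved in $f(N)\cdot|I|^{o(N)}$ time. Under Turing reductions, NP-hardness persists when $t=1/2$ and all probabilities are decimals with logarithmically many digits. On the algorithmic side, using Luo's recent algorithm for mixed integer programming, we solve all instances in $2^{O(\mu)}\cdot|I|^{O(1)}$ time for a parameter $\mu\le\min\{v_\#,p_\#\}$, whereas ETH excludes $2^{o(v_\#+p_\#)}\cdot|I|^{O(1)}$ time. Finally, we show under ETH that the optimal exponent for bribery in cup tournaments with $N$ players is of order $N^2$.
\end{abstract}

\section{Introduction}

A tournament is meant to reward strength, but its outcome can also be bought. Computational social choice asks how difficult it is to plan such a purchase. Challenge the champ tournaments are a basic test case: the title holder meets the other players one after another, so its chance of keeping the title is just a product of match probabilities. In applications these probabilities are estimates with a few digits. It therefore matters whether a hardness result survives when the probabilities have low precision.

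\paragraph{Our Setting.}
In \textsc{Constructive Bribery for Challenge the Champ Tournaments} (CBCCT), every challenger offers a list of prices, each with the resulting probability of losing to the initial champ~$e^*$. We have to choose one offer per challenger, spend at most $B$, and make $e^*$ win with probability at least $t$. Section~\ref{sec:prelim} has the formal definition. We write $|I|$ for the input length, $N$ for the number of players, and $v_\#$ and $p_\#$ for the numbers of distinct bribe values and probability values.

Mattei et al.~\cite{MGKM} introduced the problem, with probabilities in unary. They showed that it lies in NP and has an algorithm that is polynomial in the input length and $B$. Chaudhary, Molter, and Zehavi~\cite{CMZ} allowed probabilities in binary and obtained the following results.
\begin{itemize}
\item CBCCT is weakly NP-hard, and it is W[1]-hard with respect to $N$. The W[1]-hardness carries over to cup tournaments, at the cost of an exponential increase in the number of players.
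\item CBCCT is fixed-parameter tractable with respect to $v_\#$ and with respect to $p_\#$. Both running times are double-exponential in the parameter.
\end{itemize}
Their reduction turns a $k$-\textsc{Sum} instance with $m$ numbers into an instance with numbers exceeding $m^{k^2}$, so it does not apply to unary probabilities. They ask whether CBCCT is NP-hard with unary probabilities and binary bribes, a question that goes back to~\cite{MGKM}, and whether the double-exponential running times can be improved.

\paragraph{Our Contribution.}
We strengthen the main hardness theorem of~\cite{CMZ} and both of its algorithms. Under ETH, the resulting upper and lower bounds match up to constant factors in the exponents. Bribes and budgets are always in binary, since otherwise the problem is in P~\cite{MGKM}.

\smallskip\noindent\emph{Number of players.}
Suppose that $t=1/2$ and that each probability is given by its numerator and denominator in unary. Theorem~\ref{thm:main} shows the following.
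\begin{itemize}
\item CBCCT remains NP-hard and W[1]-hard with respect to $N$.
\item Under ETH, it has no $f(N)\cdot|I|^{o(N)}$-time algorithm. Exhaustive search takes $|I|^{O(N)}$ time.
\end{itemize}
For cup tournaments with the same restrictions, Theorem~\ref{thm:cup} excludes $f(N)\cdot|I|^{o(N^2)}$ time under ETH. This again matches exhaustive search.

\smallskip\noindent\emph{Decimal probabilities.}
The fractions above have many different denominators. A stricter reading of ``unary'' requires one polynomially bounded denominator for all probabilities, including the threshold. Theorem~\ref{thm:decimal} answers the NP-hardness question in this reading too.
\begin{itemize}
\item CBCCT is NP-hard under Turing reductions even if $t=1/2$, all probabilities are decimals with $O(\log|I|)$ digits, and each challenger accepts at most one nonzero bribe.
\end{itemize}
Here, unique factorization prevents us from making the target product exactly $1/2$. Instead we prove that products of short decimals approximate every number in $[1/2,3/4]$ with exponentially small error (Proposition~\ref{prop:approx}). We do not prove W[1]-hardness for decimal probabilities.

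\smallskip\noindent\emph{Number of distinct bribe and probability values.}
Let $\mu$ be the least value of $|V|+|P|$ such that every challenger has all its bribe values in $V$ or all its probability values in $P$. Then $\mu\le\min\{v_\#,p_\#\}$, and $\mu$ can be constant while both $v_\#$ and $p_\#$ are unbounded.
\begin{itemize}
\item CBCCT can be solved deterministically in $2^{O(\mu)}\cdot|I|^{O(1)}$ time, even with binary probabilities (Theorem~\ref{thm:algo}).
\item Under ETH, it has no $2^{o(v_\#+p_\#)}\cdot|I|^{O(1)}$-time algorithm, even with unary probabilities (Theorem~\ref{thm:main}).
\end{itemize}
The programs in~\cite{CMZ} have exponentially many integer variables. We give a program with only $\mu$ of them and solve it with the algorithm from a recent preprint of Luo~\cite{Luo}. Kannan's classical algorithm~\cite{Kannan} would give $\mu^{O(\mu)}\cdot|I|^{O(1)}$ time. The use of total unimodularity to round the other variables is taken from~\cite{CMZ}.

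\paragraph{Other Related Works.}
CBCCT is a multiple-choice version of \textsc{Product Knapsack}, which was proved weakly NP-hard by Halman et al.~\cite{Halman} and by Pferschy, Schauer, and Thielen~\cite{PST}. The latter proof starts from the strongly NP-hard \textsc{Product Partition} problem~\cite{Ng} and makes weights proportional to logarithms of profits. We borrow this idea in Lemma~\ref{lem:prices}. The profits in that proof are polynomially bounded, so it can be adapted directly to CBCCT with unary match probabilities and an \emph{exponentially small threshold in binary}. We do not claim that case as new. It gives neither a unary threshold nor hardness for few players.

Encoding constraints by primes is the standard way to show that \textsc{Subset Product} is hard~\cite{GJ}. Kipouridis and Tsichlas~\cite{KT} use it to prove W[1]-hardness of a parameterized version with binary numbers, and Wojtczak~\cite{Woj} uses prime denominators to prove hardness for sums of unary fractions. Our intermediate vector problem follows known reductions to $k$-\textsc{Sum}~\cite{ALW,PW}. Proposition~\ref{prop:approx} is related to the existence of smooth numbers in short intervals. Results in that area, such as~\cite{Jain}, treat far shorter intervals but allow far larger prime factors than we can afford.

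Etscheid et al.~\cite{EKMR} solve \textsc{Knapsack} with $k$ distinct weights in $k^{O(k)}\cdot|I|^{O(1)}$ time, and Komusiewicz and Schestag~\cite{KS} study parameterizations of \textsc{Multiple-Choice Knapsack}. For cup tournaments with unboundedly many players, coalition manipulation is NP-hard already with probabilities in $\{0,1/2,1\}$~\cite{CMZ2}.

\section{Problem Setting and Preliminaries}\label{sec:prelim}

We write $[k]=\{1,\dots,k\}$. A challenge the champ tournament has an initial champ $e^*$ and challengers $e_1,\dots,e_n$, so $N=n+1$. In round $i$, the current champ plays $e_i$, and the winner holds the title afterwards. Matches are independent, and $e^*$ wins the tournament exactly if it wins all $n$ matches.

\paragraph{Constructive Bribery.}
We use the model of~\cite{CMZ}.

\begin{definition}[Bribe Vector]
The \emph{bribe vector} of $e_i$ is a list $C_i=((b_{i,1},p_{i,1}),\dots,(b_{i,\ell_i},p_{i,\ell_i}))$ with integer \emph{bribe values} $0=b_{i,1}<\dots<b_{i,\ell_i}$ and rational \emph{probability values} $p_{i,j}\in[0,1]$. If $e_i$ is paid $b_{i,j}$, then it loses to $e^*$ with probability $p_{i,j}$.
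\end{definition}

A \emph{choice} selects one entry $j_i$ of every $C_i$. Its \emph{cost} is $\sum_i b_{i,j_i}$, and its \emph{winning probability} is $\prod_i p_{i,j_i}$.

\problemdef{CBCCT}
{Bribe vectors $C_1,\dots,C_n$, a rational threshold $t\in[0,1]$, and a budget $B\in\mathbb N$.}
{Is there a choice with cost at most $B$ and winning probability at least $t$?}

\begin{definition}[Unary and Decimal Instances]
An instance is \emph{unary} if the threshold and all probability values are fractions with numerator and denominator written in unary. It is \emph{decimal} if, in addition, all these fractions are written with the same denominator $Q$, which is a power of ten.
\end{definition}

We need two numerical facts. First, let $\pi$ be a product of $n$ fractions in $(0,1]$, let $t\in(0,1]$ be a fraction, and suppose that all $n+1$ denominators are at most $W$. Then
\begin{equation}\label{eq:sep}
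\pi\ne t\quad\Longrightarrow\quad|\ln\pi-\ln t|\ge|\pi-t|\ge W^{-(n+1)}.
\end{equation}
Second, logarithms of positive rationals can be approximated in time polynomial in the input length and the number of required bits. Hence, given a rational $x>0$ and a positive integer $M$ in binary, we can compute in polynomial time an integer in $(M\ln x-2,M\ln x]$ and an integer in $[M\ln x,M\ln x+2)$.

\paragraph{Constructive Bribery for Cup Tournaments.}
In a cup tournament, the $N$ players are seeded at the leaves of a complete binary tree, and every inner node is a match between the winners of its two subtrees. In \CUP{}, the seeding is given, and each player has a bribe vector for each possible opponent. We again ask whether bribes of total cost at most $B$, fixed before the tournament starts, make $e^*$ win with probability at least $t$. In our construction, at most one participant of any match can be bribed for that match.

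\paragraph{Parameterized Complexity.}
We refer to~\cite{Cygan} for background. A problem is \emph{fixed-parameter tractable} for a parameter $k$ if it can be solved in $f(k)\cdot|I|^{O(1)}$ time for a computable $f$, and W[1]-hardness is evidence against this. In \textsc{Multicolored Clique}, we are given a graph with vertex classes $V_1,\dots,V_k$ and seek a clique with one vertex from each class. This problem is W[1]-hard for~$k$.

We call a CNF formula \emph{sparse} if every clause has one to three literals, on distinct variables, and every variable occurs in one to three clauses. A standard linear-size transformation makes any 3-CNF formula sparse, so satisfiability of sparse formulas is NP-hard~\cite{Tovey}. Together with the Sparsification Lemma~\cite{IPZ}, this transformation shows the following. Under ETH, there is an $\varepsilon>0$ such that satisfiability of sparse formulas with $m$ clauses cannot be decided in $O(2^{\varepsilon m})$ time.

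\section{Hardness Results}\label{sec:hardness}

We first introduce an auxiliary problem about vectors. We then reduce it to unary instances of CBCCT, to decimal instances, and to cup tournaments.

\paragraph{Hardness of Sparse Vector Sum.}
Each nonzero entry of a vector will later contribute one small factor to a probability. We therefore keep track of the number of nonzero entries.

\problemdef{\SVS}
{An integer $\Delta\ge1$ in unary and nonempty sets $R_1,\dots,R_n\subseteq\{-1,0,1\}^d$ of vectors with at most $\Delta$ nonzero entries each.}
{Are there $r_1\in R_1,\dots,r_n\in R_n$ with $r_1+\dots+r_n=0$?}

\begin{lemma}\label{lem:svs}
Each of the following inputs can be either recognized as a no-instance or transformed into an equivalent instance of \SVS{} with the stated bounds.
\begin{enumerate}
\item[(a)] A sparse formula with $m$ clauses, in polynomial time, with $n\le8m$, $d=m$, $\Delta=3$, and $|R_i|\le2$.
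\item[(b)] A \textsc{Multicolored Clique} instance with $k\ge3$, in polynomial time, with $n=\binom k2$ and $\Delta=4$.
\item[(c)] A sparse formula with $m\ge k^2$ clauses, where $k\ge2$, in $2^{O(m/k)}m^{O(1)}$ time, with $n=k$, $\Delta=7k$, $d\le7k^2\,4^{m/k^2}$, and $|R_i|\le64^{m/k}$. The hidden constants do not depend on $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathbf 1_x$ be the unit vector of coordinate $x$. If one of the sets constructed below is empty, the input is a no-instance.

(a) The coordinates are the clauses. Each variable gets a set containing, for each of its two truth values, the indicator vector of the clauses satisfied by that value. Each clause $x$ gets two sets $\{0,\mathbf 1_x\}$ and three sets $\{-\mathbf 1_x\}$. These five sets can cancel coordinate $x$ exactly if the clause has one, two, or three true literals. There are at most $3m$ variables, so $n\le8m$.

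(b) For each $i\in[k]$, fix a permutation $\nu_i$ of $[k]\setminus\{i\}$ that consists of a single cycle. The coordinates are the pairs $(v,j)$ with $v\in V_i$ and $j\ne i$. For such a pair, let $g(v,j)=\mathbf 1_{(v,j)}-\mathbf 1_{(v,\nu_i(j))}$. For all $i<j$, create the set
\[
\{g(u,j)+g(v,i)\mid u\in V_i,\ v\in V_j,\ uv\text{ is an edge}\}.
\]
Selecting vectors amounts to selecting one edge for each pair of classes. Let $u_{i,j}$ be the endpoint in $V_i$ of the edge selected for $\{i,j\}$. For $v\in V_i$, coordinate $(v,\nu_i(j))$ receives $+1$ if $u_{i,\nu_i(j)}=v$, receives $-1$ if $u_{i,j}=v$, and receives nothing else. So the sum is zero exactly if, for each $i$, the vertex $u_{i,j}$ does not depend on $j$. This says that the selected edges form a clique.

(c) Let $s=\lceil m/k^2\rceil\le2m/k^2$. Split the clauses into $k$ groups of at most $ks$ clauses each. Let $X_i$ be the set of variables of group $i$, so $|X_i|\le3ks$. Every variable occurs in at most three groups, and hence $\sum_{j\ne i}|X_i\cap X_j|\le6ks$. For all $i<j$, partition $X_i\cap X_j$ into $\lceil|X_i\cap X_j|/s\rceil$ sets $Y$ of size at most $s$, and call each triple $(i,j,Y)$ a \emph{link}. Each group belongs to at most $6k+k=7k$ links.

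Create one coordinate for each link $(i,j,Y)$ and each truth assignment of $Y$. This gives $d\le7k^22^s$. For every assignment of $X_i$ that satisfies group $i$, put the following vector into $R_i$. For each link of group $i$, it has one nonzero entry, at the coordinate of the restriction of the assignment to that link. This entry is $+1$ if $i$ is the smaller index of the link and $-1$ otherwise. Thus $|R_i|\le2^{3ks}$. The selected vectors sum to zero exactly if the corresponding assignments agree on all links, that is, if they combine into a satisfying assignment of the formula.
\end{proof}

\paragraph{Hardness of CBCCT with Unary Probabilities.}
The next lemma turns vectors into probabilities. Its target product is a constant, because the factors that encode the vectors cancel and the other factors telescope.

\begin{lemma}\label{lem:probs}
Given an instance of \SVS{}, let $W=4n(d+4n\Delta)^{2\Delta}$. In polynomial time, we can compute (in binary) sets $S_1,\dots,S_n$ of fractions in $(0,1]$ with denominators at most $W$ and $|S_i|\le|R_i|$ such that the following holds. The instance is a yes-instance if and only if there are $p_i\in S_i$ with $\prod_i p_i=3/4$.
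\end{lemma}

\begin{proof}
Let $q_1<\dots<q_d$ be the first $d$ primes greater than $4n\Delta$. The $j$th prime is at most $j^2$ for $j\ge2$, so they are all at most $(d+4n\Delta)^2$. Let $S_i=\{p_i(r)\mid r\in R_i\}$, where
\[
p_i(r)=\frac{3n+i-1}{3n+i}\prod_{x=1}^d\Bigl(\frac{q_x-1}{q_x}\Bigr)^{r[x]}.
\]
The denominator is at most $W$. The first factor is at most $1-\frac1{4n}$, and the remaining product is at most $(1-\frac1{4n\Delta})^{-\Delta}\le(1-\frac1{4n})^{-1}$. Hence $p_i(r)\le1$.

For $r_i\in R_i$ and $z=\sum_i r_i$, we have
\[
\prod_{i=1}^n p_i(r_i)=\frac34\prod_{x=1}^d\Bigl(\frac{q_x-1}{q_x}\Bigr)^{z[x]}.
\]
If $z=0$, this equals $3/4$. Otherwise, let $x$ be the largest index with $z[x]\ne0$. The prime $q_x$ divides no $q_y$ with $y<x$ and no $q_y-1$ with $y\le x$. Its exponent in the product over all coordinates is therefore $-z[x]$, so that product is not $1$.
\end{proof}

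The threshold bounds the winning probability from below. Following~\cite{PST}, we use the budget to bound it from above.

\begin{lemma}\label{lem:prices}
Let $S_1,\dots,S_n$ be nonempty finite sets of fractions in $(0,1]$, and let $U\ge\prod_i\min S_i$ and $\eta>0$ be rational. In time polynomial in the binary length of these data, we can compute a budget $B$ and bribe vectors $C_i$ of length $|S_i|$ with probability values $S_i$ such that every choice, with winning probability $\pi$, satisfies
\[
\pi\le U\quad\Longrightarrow\quad\text{its cost is at most }B\quad\Longrightarrow\quad\pi\le U\exp(\eta).
\]
\end{lemma}

\begin{proof}
List $S_i$ as $p_{i,1}<p_{i,2}<\cdots$. Let $\lambda_{i,j}=\ln(p_{i,j}/p_{i,1})$ and $\Lambda=\ln(U/\prod_ip_{i,1})\ge0$. Let $M$ be the least integer with $M\ge(2n+2)/\eta$ and $M(p_{i,j+1}-p_{i,j})\ge2$ for all $i,j$. Compute integers
\[
b_{i,j}\in(M\lambda_{i,j}-2,M\lambda_{i,j}]\qquad\text{and}\qquad B\in[M\Lambda,M\Lambda+2),
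\]
taking $b_{i,1}=0$. Since $M(\lambda_{i,j+1}-\lambda_{i,j})\ge2$, we have $b_{i,j+1}>b_{i,j}$, so we obtain valid bribe vectors.

Every choice satisfies $\sum_i\lambda_{i,j_i}=\Lambda+\ln(\pi/U)$. If $\pi\le U$, its cost is at most $M\Lambda\le B$. If its cost is at most $B$, then $M\sum_i\lambda_{i,j_i}<B+2n<M\Lambda+2n+2$, and hence $\ln(\pi/U)<\eta$.
\end{proof}

We can now prove our main hardness result.

\begin{theorem}\label{thm:main}
Restricted to unary instances with $t=1/2$, CBCCT
\begin{enumerate}
\item[(i)] is NP-hard, even if all bribe vectors have length at most two;
\item[(ii)] is W[1]-hard when parameterized by the number $N$ of players;
\item[(iii)] has no $f(N)\cdot|I|^{o(N)}$-time algorithm for any function $f$, unless ETH fails;
\item[(iv)] has no $2^{o(v_\#+p_\#)}\cdot|I|^{O(1)}$-time algorithm, unless ETH fails.
\end{enumerate}
\end{theorem}

\begin{proof}
Take an instance of \SVS{}. Compute $S_1,\dots,S_n$ and $W$ by Lemma~\ref{lem:probs}, and let $\gamma=W^{-(n+1)}$. If $\prod_i\min S_i>3/4$, we output a fixed no-instance. Otherwise, we apply Lemma~\ref{lem:prices} with $U=3/4$ and $\eta=\gamma/2$, add one challenger with bribe vector $((0,2/3))$, and set $t=1/2$. We claim that the two instances are equivalent.

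$(\Rightarrow)$: For a yes-instance of \SVS{}, there are $p_i\in S_i$ with product $3/4$. The corresponding choice costs at most $B$ and has winning probability $\frac34\cdot\frac23=\frac12$.

$(\Leftarrow)$: Take a solution of the CBCCT instance, and let $\pi$ be the product of its first $n$ probability values. The threshold gives $\pi\ge3/4$, and the budget gives $\pi\le\frac34\exp(\gamma/2)$. By~\eqref{eq:sep}, we have $\pi=3/4$, so Lemma~\ref{lem:probs} shows that we started from a yes-instance.

The new instance has $n+2$ players. With its probabilities in unary, its length and the time to construct it are polynomial in $W$ and in the length of the \SVS{} instance.

For the instances from Lemma~\ref{lem:svs}(a) and~(b), $\Delta$ is constant, so $W$ is polynomially bounded. This proves (i) and~(ii). In case~(a), the bribe vectors have at most $16m+1$ entries in total. Hence $v_\#+p_\#=O(m)$ and $|I|=m^{O(1)}$, which proves~(iv).

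For (iii), fix $k$ and use Lemma~\ref{lem:svs}(c). We get $N=k+2$ and
\[
W\le4k\bigl(35k^2\,4^{m/k^2}\bigr)^{14k}=k^{O(k)}\,2^{28m/k}.
\]
So the instance has length at most $k^{O(k)}2^{O(m/k)}m^{O(1)}$ and is constructed within the same bound, where the hidden constants are absolute. Suppose that an $f(N)\cdot|I|^{o(N)}$-time algorithm exists. Then, for every $\varepsilon>0$, a sufficiently large constant $k$ yields an $O(2^{\varepsilon m})$-time algorithm for sparse formulas. This contradicts ETH.
\end{proof}

\paragraph{Products of Short Decimals.}
For a positive integer $Q$, let $\mathcal G_Q=\{1/Q,2/Q,\dots,1\}$. If a product of elements of $\mathcal G_Q$ equals $1/2$, then every prime factor of every numerator divides $Q$. So the exact cancellation in Lemma~\ref{lem:probs} has no counterpart for decimal instances. We replace it with the following approximation result.

\begin{proposition}\label{prop:approx}
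There is a constant $c\in\mathbb N$ such that, for all integers $L\ge2$ and $Q\ge L^c$ and every real $\theta\in[1/2,3/4]$, some product of at most $Q$ elements of $\mathcal G_Q$, with repetitions allowed, lies in $[\theta,\theta\exp(2^{-L})]$.
\end{proposition}

The proof uses two lemmas. The first constructs, from small integers, a ratio whose logarithm has a prescribed order of magnitude, which may be exponentially small. It starts from the classical pigeonhole solution of the Prouhet--Tarry--Escott problem (see~\cite{BI}). We use that solution twice: to define a sequence that falls from constant size to exponentially small size, and to show that the sequence cannot skip an order of magnitude on the way.

\begin{lemma}\label{lem:scales}
Let $k\ge10$ be an integer, $A=k^3$, and $X=60A^3$. For every real $\delta$ with $A(A+1)2^{-k}\le\delta\le1/4$, there is a product $\rho$ of at most $A$ fractions $u/v$ with $u,v\in[X]$ such that $\delta\le\ln\rho\le(A+1)\delta$.
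\end{lemma}

\begin{proof}
To each subset $T$ of $\{0,\dots,A\}$, assign its power sums $\sum_{a\in T}a^i$ for $0\le i<k$, where $0^0=1$. Each is a nonnegative integer less than $(A+1)^k$. Since $A+1\le2^k$, there are at most $(A+1)^{k^2}\le2^A$ possible lists of power sums. There are $2^{A+1}$ subsets, so two of them have the same list. The difference of their indicator vectors is a nonzero vector $(\sigma_0,\dots,\sigma_A)\in\{-1,0,1\}^{A+1}$ with
\begin{equation}\label{eq:pte}
\sum_{a=0}^A\sigma_a\,g(a)=0\qquad\text{for every polynomial $g$ of degree less than $k$.}
\end{equation}
Shifting the indices and changing the sign preserve this property. We may therefore assume that $\sigma_0=1$. Taking $g=1$ shows that $\sum_a\sigma_a=0$.

Let $F(u)=\sum_a\sigma_a\ln(u+a)=\sum_a\sigma_a\ln(1+a/u)$, and let $\xi=A2^{-k}$. For $u\ge2A$, expand each $\ln(1+a/u)$ into its power series. The terms of degree less than $k$ cancel by~\eqref{eq:pte}, so
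\begin{equation}\label{eq:small}
|F(u)|\le A\sum_{i\ge k}\frac{2^{-i}}{i}\le\xi\qquad\text{for all real }u\ge2A.
\end{equation}
Let $h=20A^2$. For integers $s\ge2A$, define
\[
G(s)=\sum_{a=0}^A\sigma_a\ln(s+ah)=F(s/h).
\]
We have
\[
|G(4A)-G(2A)-\ln2|\le\sum_{a=1}^A\ln\Bigl(1+\frac{2A}{2A+ah}\Bigr)\le\frac{2A^2}{h}=\frac1{10}.
\]
Hence $|G(2A)|\ge1/4$ or $|G(4A)|\ge1/4$. On the other hand, \eqref{eq:small} gives $|G(s)|\le\xi<\delta$ for all $s\ge2Ah$. So there is a largest integer $s\ge2A$ with $|G(s)|\ge\delta$, and it satisfies $s<2Ah$.

For this $s$, exchanging the order of summation and applying~\eqref{eq:small} gives
\[
\Bigl|\sum_{b=0}^A\sigma_b\,G(s+b)\Bigr|=\Bigl|\sum_{a=0}^A\sigma_a\,F(s+ah)\Bigr|\le(A+1)\xi\le\delta.
\]
We have $\sigma_0=1$, and $|G(s+b)|<\delta$ for $b\ge1$ by the maximality of $s$. Thus $|G(s)|\le(A+1)\delta$.

Let $\rho=\exp|G(s)|$. This is $\prod_a(s+ah)^{\sigma_a}$ or its reciprocal. The exponents $+1$ and $-1$ occur equally often, hence at most $A$ times each, and $s+ah<3Ah=X$. So $\rho$ has the required form.
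\end{proof}

The second lemma writes such a ratio as a quotient of two products of elements of $\mathcal G_Q$ that are both close to $1$. This allows us to use many of these ratios while staying above the threshold $1/2$.

\begin{lemma}\label{lem:switch}
Let $X\ge2$, $K\ge2X$, and $Q\ge K^2X$ be integers. Let $\rho\in[1,1+1/K)$ be a product of $\ell$ fractions $u_j/v_j$ with $u_j,v_j\in[X]$. Then $\rho=\beta/\alpha$, where each of $\alpha$ and $\beta$ is a product of $\ell$ elements of $\mathcal G_Q$, and $\alpha\ge\exp(-4\ell X/K)$.
\end{lemma}

\begin{proof}
We first order the fractions so that all partial products $y_0=1,y_1,\dots,y_\ell=\rho$ lie in $[1/X,X]$. If the current product is less than $1$, take an unused fraction greater than $1$, which exists because $\rho\ge1$. If it is at least $1$, take an unused fraction less than $1$. If there is none, the remaining partial products are nondecreasing and end at $\rho\le X$.

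Let $K_j=\lfloor Ky_j\rfloor$. Then $K_0=K_\ell=K$ and $1\le K_j\le KX$. Since $1-x\ge\exp(-2x)$ for $0\le x\le1/2$, we also have
\[
\exp(-2X/K)\le1-\frac XK\le\frac{K_j}{Ky_j}\le1.
\]
Let $u'_j=u_jK_{j-1}$ and $v'_j=v_jK_j$. These integers are at most $KX^2$, and $\prod_ju'_j/v'_j=\rho K_0/K_\ell=\rho$. Moreover,
\[
\frac{u'_j}{v'_j}=\frac{K_{j-1}/(Ky_{j-1})}{K_j/(Ky_j)}\in[\exp(-2X/K),\exp(2X/K)].
\]
Let $w_j=\lfloor Q/\max\{u'_j,v'_j\}\rfloor\ge1$. Both $w_ju'_j/Q$ and $w_jv'_j/Q$ lie in $\mathcal G_Q$. The larger is at least $1-KX^2/Q\ge1-X/K\ge\exp(-2X/K)$, so the smaller is at least $\exp(-4X/K)$. We take $\beta=\prod_j(w_ju'_j/Q)$ and $\alpha=\prod_j(w_jv'_j/Q)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:approx}]
It suffices to treat all $L\ge L_0$ for some constant $L_0$, because the smaller values follow from the case $L=L_0$ after enlarging $c$. Set
\[
k=2L,\qquad A=k^3,\qquad X=60A^3,\qquad D=2(A+1),\qquad K=40AXD(L+1).
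\]
These numbers are polynomial in $L$, so we can fix $c$ with $L^c\ge K^2X$. For $0\le j\le L$, let $\delta_j=2^{-j}/(DK)$. If $L$ is large enough, then $A(A+1)2^{-2L}\le\delta_j\le1/4$ for all these $j$. Lemma~\ref{lem:scales} then gives ratios $\rho_j$ with
\[
\delta_j\le\ln\rho_j\le\frac{D\delta_j}{2}=\frac{2^{-j}}{2K}.
\]
In particular, $1<\rho_j<1+1/K$, and $\ln\rho_{j-1}\le D\delta_j\le D\ln\rho_j$ for $j\ge1$. Write $\rho_j=\beta_j/\alpha_j$ as in Lemma~\ref{lem:switch}, and let $\Pi=\prod_{j=0}^L\alpha_j^D$. Then
\[
1\ge\Pi\ge\exp\bigl(-4AXD(L+1)/K\bigr)=\exp(-1/10)>3/4.
\]

Let $a=\lfloor Q\theta/\Pi\rfloor$, so that $Q/3\le a\le Q$. We start with $y=\Pi\cdot a/Q$, for which
\[
0\le\ln(\theta/y)<1/a\le3/Q\le\delta_0\le\ln\rho_0.
\]
For $j=0,\dots,L$ in turn, multiply $y$ by $\rho_j$ as often as possible without exceeding $\theta$. After stage $j$, we have $\ln(\theta/y)<\ln\rho_j$. Hence every stage $j$ begins with $\ln(\theta/y)<D\ln\rho_j$ and performs at most $D-1$ multiplications. At the end, multiply by $\rho_L$ once more. Now $\theta<y\le\theta\rho_L\le\theta\exp(2^{-L})$.

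Each $\rho_j$ was used at most $D$ times, and each use replaces one of the $D$ factors $\alpha_j$ of $\Pi$ by $\beta_j$. So $y$ is a product of at most $AD(L+1)+1\le Q$ elements of $\mathcal G_Q$.
\end{proof}

\paragraph{Hardness of CBCCT with Decimal Probabilities.}
Because of the pigeonhole step, the proof of Proposition~\ref{prop:approx} gives no efficient way to find the product. However, an oracle for CBCCT can find one.

\begin{theorem}\label{thm:decimal}
CBCCT is NP-hard under polynomial-time Turing reductions, even on decimal instances with $t=1/2$ in which all bribe vectors have length at most two.
\end{theorem}

\begin{proof}
Given a sparse formula, apply Lemma~\ref{lem:svs}(a) and Lemma~\ref{lem:probs}. We obtain sets $S_1,\dots,S_n$ of size at most two and a polynomially bounded $W$. We have to decide whether there are $p_i\in S_i$ with product $3/4$.

Let $\gamma=W^{-(n+1)}$ and $L=\lceil\log_2(8/\gamma)\rceil$. Let $Q$ be the least power of ten with $Q\ge\max\{L^c,100nW^2\}$. Then $Q$ is polynomially bounded, and $1/2,3/4\in\mathcal G_Q$. Let $w_i\le W^2$ be a common denominator of $S_i$, and let $\kappa_i=w_i\lfloor Q/w_i\rfloor/Q$. Both $\kappa_i$ and all elements of $\kappa_iS_i=\{\kappa_ip\mid p\in S_i\}$ lie in $\mathcal G_Q$. As $\kappa_i\ge1-\frac1{100n}$, the number $\kappa=\prod_i\kappa_i$ lies in $[0.99,1]$. All oracle queries below have denominator $Q$, threshold $1/2$, and bribe vectors of length at most two.

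\smallskip\noindent\emph{Step 1: moving the target close to $1/2$.}
Consider the sets $\{3/4\},\{\kappa_1\},\dots,\{\kappa_n\}$ together with $Q$ \emph{auxiliary} sets $\{a/Q,1\}$ for each $a\in[Q-1]$. Let $U=(1+\gamma/4)/2$. We apply Proposition~\ref{prop:approx} with $\theta=2/(3\kappa)\in[1/2,3/4]$. It shows that we can select one element from each set so that the total product lies in
\[
[\tfrac12,\tfrac12\exp(\gamma/8)]\subseteq[\tfrac12,U].
\]
Hence Lemma~\ref{lem:prices} applies to these sets with this $U$ and $\eta=\gamma/4$, and the resulting instance with $t=1/2$ is a yes-instance.

We find a solution by fixing the challengers one at a time. To test an entry $(b,p)$ whose price does not exceed the remaining budget, we replace the bribe vector by $((0,p))$, subtract $b$ from the budget, and query the oracle. We keep an entry for which the answer is yes.

Let $\theta'$ be the product of the probability values that this solution selects from the auxiliary sets. Its winning probability is $U'=\frac34\kappa\theta'$. By the threshold and Lemma~\ref{lem:prices},
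\begin{equation}\label{eq:calibrated}
\tfrac12\le U'\le U\exp(\gamma/4)\le\tfrac12\exp(\gamma/2).
\end{equation}

\smallskip\noindent\emph{Step 2: deciding the formula.}
Now consider the sets $\kappa_1S_1,\dots,\kappa_nS_n$ and, for each auxiliary set, the singleton of the value selected in Step~1. If $p_i\in S_i$ have product $\pi$, the corresponding selection from these sets has product
\[
\kappa\pi\theta'=U'\cdot\frac{\pi}{3/4}.
\]
If the product of the minima of these sets exceeds $U'$, then $\pi=3/4$ is impossible and we reject. Otherwise, we apply Lemma~\ref{lem:prices} with $U'$ and $\eta=\gamma/2$, set $t=1/2$, and return the oracle's answer. We claim that the formula is satisfiable if and only if this answer is yes.

$(\Rightarrow)$: A selection with $\pi=3/4$ has winning probability $U'\ge1/2$, and it respects the budget by Lemma~\ref{lem:prices}.

$(\Leftarrow)$: By~\eqref{eq:calibrated} and Lemma~\ref{lem:prices}, every solution satisfies
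\[
U'\exp(-\gamma/2)\le\frac12\le U'\cdot\frac{\pi}{3/4}\le U'\exp(\gamma/2).
\]
Thus $|\ln\pi-\ln(3/4)|\le\gamma/2$, and~\eqref{eq:sep} gives $\pi=3/4$.
\end{proof}

\paragraph{Parameterized Hardness of Constructive Bribery for Cup Tournaments.}
A cup tournament has at most $N^2$ bribe vectors and $2^{N-1}$ outcomes, so exhaustive search takes $|I|^{O(N^2)}$ time. For a matching lower bound, we place the bribes in a semifinal, which has quadratically many possible pairings. The winning probability then becomes a sum, and we use prime denominators as in~\cite{Woj}.

\begin{theorem}\label{thm:cup}
Unless ETH fails, \CUP{} has no $f(N)\cdot|I|^{o(N^2)}$-time algorithm for any function $f$, even on unary instances with $t=1/2$.
\end{theorem}

\begin{proof}
Fix $k$ and take an instance from Lemma~\ref{lem:svs}(c). Let $s$ be the least power of two with $s^2\ge k$. Add sets $\{0\}$ until there are $n=s^2<4k$ sets. Let $q_1,\dots,q_d$ be the first $d$ primes greater than $4n\Delta$, and let
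\[
S_i=\Bigl\{\frac12+\sum_{x=1}^d\frac{r[x]}{q_x}\Bigm|r\in R_i\Bigr\}\subseteq(0,1).
\]

The tournament has $N=4s$ players. One half of the bracket contains $e^*$, who beats everybody in that half with probability $1$. The other half consists of two quarters $Y$ and $Z$ with $s$ players each. Player $e^*$ always loses to the players of $Y$ and always beats those of $Z$. Number the pairs in $Y\times Z$ from $1$ to $n$, and let $M=2\prod_xq_x$. In pair $i$, the player from $Y$ can be bribed to lose with any probability $p\in S_i$, at the integer price $M(p-\min S_i)$. All matches not yet specified are fair coin flips, and there are no other bribes. We set $t=1/2$ and $B=M(n/2-\sum_i\min S_i)$. If $B<0$, no selection from the sets $S_i$ sums to $n/2$, and we output a fixed no-instance.

Suppose that we select $p_i\in S_i$, corresponding to vectors $r_i\in R_i$ with sum $z$. The cost is at most $B$ exactly if $\sum_ip_i\le n/2$. The winners of $Y$ and $Z$ are independent and uniformly distributed, and $e^*$ wins the tournament exactly if the winner of $Y$ loses the semifinal. So the winning probability is $\frac1n\sum_ip_i$. The selection is therefore a solution if and only if $\sum_ip_i=n/2$, that is, $\sum_xz[x]/q_x=0$. Clearing denominators shows that this equation forces $q_x$ to divide $z[x]$ for every $x$. Since $|z[x]|\le n<q_x$, it is equivalent to $z=0$.

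All denominators are at most $2(d+4n\Delta)^{2\Delta}\le k^{O(k)}2^{28m/k}$, and the prices have $O(d\log(d+4n\Delta))$ bits. Thus the instance is constructed in $k^{O(k)}2^{O(m/k)}m^{O(1)}$ time, and $N^2<64k$. The claim follows as in the proof of Theorem~\ref{thm:main}(iii).
\end{proof}

\section{Algorithmic Results}\label{sec:algo}

In this section, probabilities may be written in binary. We give a single algorithm that covers both $v_\#$ and $p_\#$. It relies on the following result on mixed integer linear programs (MILPs).

\begin{theorem}[Luo {\cite[Theorem 1.1]{Luo}}]\label{thm:milp}
Given a system of rational linear inequalities of bit length $L$ with $k$ integer variables and any number of real variables, a deterministic algorithm finds a solution or reports infeasibility in $2^{O(k)}\cdot L^{O(1)}$ time.
\end{theorem}

\paragraph{Number of Distinct Bribe and Probability Values.}
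Our parameter is the size of a vertex cover in a bipartite graph, so it can be computed in polynomial time.

\begin{definition}[Value Graph]
The \emph{value graph} of an instance has the distinct bribe values on one side and the distinct probability values on the other. A bribe value and a probability value are adjacent if they occur in the same bribe vector, not necessarily in the same entry. We write $\mu$ for the size of a minimum vertex cover of this graph.
\end{definition}

Each bribe vector contributes a complete bipartite subgraph. Hence a set $V$ of bribe values and a set $P$ of probability values form a vertex cover exactly if every challenger has all its bribe values in $V$ or all its probability values in $P$. This is the description of $\mu$ from the introduction, and it shows that $\mu\le\min\{v_\#,p_\#\}$. The gap can be arbitrarily large. If half of the vectors have the form $((0,p_i),(1,p'_i))$ and the others have the form $((0,1/2),(b_i,1))$, then $\mu\le4$, while $v_\#$ and $p_\#$ can both be linear in $n$.

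\begin{theorem}\label{thm:algo}
CBCCT can be solved deterministically in $2^{O(\mu)}\cdot|I|^{O(1)}$ time, and hence in $2^{O(\min\{v_\#,p_\#\})}\cdot|I|^{O(1)}$ time.
\end{theorem}

\begin{proof}
If $t=0$, the answer is yes. Otherwise, delete all entries with probability value $0$, and answer no if some challenger has no entry left. This does not increase $\mu$. Compute a minimum vertex cover, consisting of bribe values $V$ and probability values $P$. Let $E_1$ be the set of indices of the challengers whose bribe values all lie in $V$, and let $E_2=[n]\setminus E_1$. For $i\in E_2$, all probability values of $e_i$ lie in $P$.

We first replace logarithms by integers. Let $W$ be the largest denominator among $t$ and the probability values, and let $M=(2n+2)W^{n+1}$. Compute an integer $\lambda(p)\in[M\ln p,M\ln p+2)$ for each distinct probability value $p$, and an integer $\tau\in(M\ln t-2,M\ln t]$. Every choice, with winning probability $\pi$, satisfies
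\begin{equation}\label{eq:round}
\pi\ge t\quad\Longleftrightarrow\quad\sum_i\lambda(p_{i,j_i})\ge\tau.
\end{equation}
Indeed, if $\pi\ge t$, the sum is at least $M\ln\pi\ge\tau$. If $\pi<t$, then by~\eqref{eq:sep} the sum is less than $M\ln\pi+2n\le M\ln t-2<\tau$.

The MILP has a real variable $x_{i,j}\ge0$ for each entry, an integer variable $y_v$ for each $v\in V$, and an integer variable $z_p$ for each $p\in P$. The first constraints select one entry per challenger and count how often each value of the cover is used:
\begin{align}
\sum_jx_{i,j}&=1&&\text{for all }i\in[n],\label{c:one}\\
\sum_{i\in E_1}\ \sum_{j:\,b_{i,j}=v}x_{i,j}&=y_v&&\text{for all }v\in V,\label{c:y}\\
\sum_{i\in E_2}\ \sum_{j:\,p_{i,j}=p}x_{i,j}&=z_p&&\text{for all }p\in P.\label{c:z}
\end{align}
The last two constraints express the budget and the threshold:
\begin{equation}\label{c:global}
\sum_{i,j}b_{i,j}\,x_{i,j}\le B,\qquad\sum_{i,j}\lambda(p_{i,j})\,x_{i,j}\ge\tau.
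\end{equation}
The program has polynomial bit length and $\mu$ integer variables, so Theorem~\ref{thm:milp} solves it in the claimed time. We show that the CBCCT instance is a yes-instance if and only if the program is feasible.

$(\Rightarrow)$: Let $x$ be the indicator vector of a solution, and define $y$ and $z$ by \eqref{c:y} and~\eqref{c:z}. They are integral, and \eqref{c:global} holds by~\eqref{eq:round}.

$(\Leftarrow)$: Take a feasible point and fix its values $y$ and $z$. For the variables $x_{i,j}$ with $i\in E_1$, nonnegativity together with \eqref{c:one} and~\eqref{c:y} defines a nonempty polytope. Its equality constraints form the incidence matrix of a bipartite graph between $E_1$ and $V$, which is totally unimodular. The right-hand sides are integers, so all vertices of the polytope are integral~\cite{Schrijver}. At every point of the polytope, these variables contribute the same amount $\sum_{v\in V}v\,y_v$ to the first sum in~\eqref{c:global}. We replace them by a vertex that maximizes their contribution to the second sum. All constraints remain satisfied.

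Likewise, \eqref{c:one} and~\eqref{c:z} define a nonempty integral polytope for the variables with $i\in E_2$. There, the contribution to the second sum is the constant $\sum_{p\in P}\lambda(p)z_p$. We move to a vertex that minimizes the contribution to the first sum. Now $x$ is integral, so by~\eqref{c:one} it describes a choice. By \eqref{c:global} and~\eqref{eq:round}, this choice is a solution.
\end{proof}

By Theorem~\ref{thm:main}(iv), the dependence on each of $\mu$, $v_\#$, and $p_\#$ is optimal under ETH, up to the constant in the exponent.

One might hope to use the smaller graph that joins two values only if they form an entry. However, CBCCT is NP-hard even if that graph has a vertex cover of size two. To see this, take an instance from Theorem~\ref{thm:main}(i), divide the probability values of each vector by their maximum, and divide $t$ by the product of these maxima. If the new threshold exceeds $1$, the answer is no. Otherwise, we have an equivalent instance in which every entry has bribe value $0$ or probability value $1$.

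\section{Conclusion}

We have determined, under ETH and up to constant factors in the exponents, the complexity of CBCCT for the three parameters considered in~\cite{CMZ}.
\begin{itemize}
\item For the number of players, $|I|^{O(N)}$ time is optimal, already for unary instances with $t=1/2$.
\item For the number of distinct bribe values and the number of distinct probability values, single-exponential time is achievable and optimal.
\end{itemize}
Furthermore, unless $\mathrm P=\mathrm{NP}$, the problem has no polynomial-time algorithm even for decimal instances with $t=1/2$.

Two questions about decimal instances remain. The first is whether they are W[1]-hard with respect to the number of players. Our reduction for that parameter needs many different denominators within one bribe vector. The second is whether Theorem~\ref{thm:decimal} holds under many-one reductions. A polynomial-time construction of the product in Proposition~\ref{prop:approx} would suffice for this.

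\end{document}
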